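# Causal Meta-Mediation Analysis with Survival Outcomes under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicenter mediation analyses usually assume that every mediator–outcome confounder is measured, and regard heterogeneity between sites as a threat to validity. We show that heterogeneity can replace that assumption. We allow an arbitrary unmeasured confounder whose distribution, and whose influence on the mediator, differ between sites. No proxy is measured and no outcome model is imposed. For discrete event times and sufficiently many generically heterogeneous sites, natural direct and indirect effects are identified if and only if explicit linear equations in the observed survival curves have a solution. When they have none, even infinitely many sites do not identify the effects. We also determine how many sites two standard confounding models require. With a binary mediator, $r\ge2$ latent classes require exactly $3r$ generic sites. In a nonparametric frailty model, three sites satisfying a rank condition suffice and two do not. Finally, we give a federated one-step estimator that is $\sqrt n$-consistent and asymptotically normal under right censoring, missing mediators and data-adaptive nuisance estimation.

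## 1 Introduction

Natural direct and indirect effects describe how much of a treatment effect passes through an intermediate variable (Robins and Greenland, 1992; Pearl, 2001). Randomizing the treatment only bounds them, because the mediator is not randomized (Sjölander, 2009). Standard analyses therefore assume that all common causes of the mediator and the outcome are recorded. Beclin and Vo (2026) take this approach in federated studies with censored outcomes; see also Beclin et al. (2026). They further assume that the conditional mediator and outcome distributions are the same in all sites, and check this with a variance decomposition. In their application the mediator is a prescribing decision, which is open to confounding by indication, and they report substantial heterogeneity. This raises a basic question: when do multicenter data determine natural effects if confounding is unmeasured and transportability fails?

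Existing answers need more structure. Site-by-treatment and covariate-by-treatment interactions serve as instruments in linear or additive-hazards structural models (Ten Have et al., 2007; Small, 2012; Reardon and Raudenbush, 2013; Zheng and Zhou, 2017). Nonparametric methods use a valid instrument for the mediator (Frölich and Huber, 2017) or two proxies of the confounder (Miao et al., 2018; Dukes et al., 2023). The closest multi-trial result is that of Jiang et al. (2016). They identify principal-stratum effects that are constant across trials, but these do not determine natural effects. For total effects, heterogeneous environments have been used to detect hidden confounding (Karlsson and Krijthe, 2023) and to remove it in linear models (Kivva et al., 2025). To our knowledge, no earlier result characterizes when heterogeneous sites identify natural effects under an unrestricted confounder.

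In this paper we give such a characterization. We look for transformations of the event time, one for each treatment–mediator combination, whose mean is the same in both arms of every site. Equations of this kind come from G-estimation and instrumental quantile regression (Robins and Tsiatis, 1991; Chernozhukov and Hansen, 2005), where a structural model is assumed in order to justify them. We prove that, with enough generic sites, *every* solution gives the true natural effect without such a model (Theorem 1). In discrete time we also prove the converse: if there is no solution, no method can identify the effect (Theorem 2 and Corollary 1). We then find the number of sites needed under latent classes and under frailty (Theorems 3 and 4), and construct a federated estimator (Theorem 5). Proofs are in the Appendix.

## 2 Identification of natural direct and indirect effects

There are $K$ sites, indexed by $S$, a binary treatment $A$, and a mediator $M$ with $J\ge2$ values that is measured before follow-up starts. The event time $T$ takes values in $\mathcal T$. In discrete time, $\mathcal T$ is a finite subset of $(0,\tau]$ together with $\infty$, and $d=|\mathcal T|$. In continuous time, $\mathcal T=(0,\tau]\cup\{\infty\}$. The censoring time is $C$, and $R=1$ indicates a missing mediator. Throughout this section we condition on a value of the baseline covariates $L$ and omit it from the notation.

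For a time $\nu\le\tau$, the parameter of interest in site $s$ is
$$\theta_s(\nu)=\Pr\{T(1,M(0))>\nu\mid S=s\}.$$
The natural indirect effect is $\Pr(T>\nu\mid A=1,S=s)-\theta_s$, and the natural direct effect is $\theta_s-\Pr(T>\nu\mid A=0,S=s)$. Exchanging the treatment labels gives the other decomposition.

**Assumption 1 (Latent confounding).** There is an unmeasured variable $U$, with values in a standard Borel space, such that:

- (i) (Consistency) $M=M(A)$ and $T=T(A,M)$.
- (ii) (Ignorable treatment) $A\perp(U,M(0),M(1),\{T(a,m)\})\mid S$, and $0<\Pr(A=1\mid S)<1$.
- (iii) (Latent exchangeability) $T(a,m)\perp(M(0),M(1),S)\mid U$ for all $a,m$.
- (iv) (Coarsening) $R\perp(M,T,C)\mid A,S$; $\;C\perp T\mid A,M,S,R=0$; and $\Pr(R=0,C\ge\tau\mid A,M,S)>0$.

The setting of Beclin and Vo corresponds to a constant $U$. Here $U$ may have any dimension and may modify every effect. It may also be associated with the site, so the site need not be a valid instrument.

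We call $c=(a,m)$ a *cell*, abbreviate it to $am$, and put $\epsilon_c=2a-1$. Define
$$P_{s,c}(dt)=\Pr(T\in dt,M=m\mid A=a,S=s),$$
$$Q_{s,c}(du)=\Pr\{U\in du,M(a)=m\mid S=s\},\qquad F_c(dt\mid u)=\Pr\{T(a,m)\in dt\mid U=u\}.$$
By (iv), the measures $P_{s,c}$ are identified. Conversely, they determine the law of the data once the treatment, censoring and missingness mechanisms are fixed. We write $P_{s,c}f=\int f\,dP_{s,c}$, $F_cf(u)=\int f(t)F_c(dt\mid u)$ and $\mathbf 1_\nu(t)=I(t>\nu)$.

### 2.1 Balance equations

A *score* is a collection $h=(h_c)$ of bounded functions on $\mathcal T$, one for each cell. It is *anchored at $m$* if $h_{1m}=\mathbf 1_\nu$. It is *balanced* if, in every site,
$$B_s(h):=\mathbb E\{h_{AM}(T)\mid A=1,S=s\}-\mathbb E\{h_{AM}(T)\mid A=0,S=s\}=\sum_c\epsilon_cP_{s,c}h_c=0.\tag{1}$$
These equations are linear in $h$ and involve only identified quantities.

Let $V=(U,M(0),M(1))$. Let $\mu_U$ be a probability measure dominating the law of $U$ in every site, and let $\mu$ be its product with the uniform law on mediator pairs. The latent counterpart of (1) is
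$$g_h(u,m_0,m_1)=F_{1m_1}h_{1m_1}(u)-F_{0m_0}h_{0m_0}(u).$$
A score anchored at $m$ is a *bridge for $m$* if $g_h=0$ $\mu$-almost everywhere. Equivalently, $F_ch_c=F_{1m}\mathbf 1_\nu$ for every $c$. A bridge thus turns the outcome in any cell into an unbiased estimate, given $U$, of survival in cell $1m$. The name is borrowed from proximal inference, but here the outcome serves as its own proxy.

**Lemma 1.** *Under Assumption 1, $P_{s,c}f=Q_{s,c}F_cf$ and $B_s(h)=\mathbb E\{g_h(V)\mid S=s\}$. Moreover, $\theta_s=\sum_m\theta_{s,m}$ with $\theta_{s,m}=Q_{s,0m}F_{1m}\mathbf 1_\nu$. A bridge $h^m$ for $m$ is balanced and satisfies $P_{s,0m}h^m_{0m}=\theta_{s,m}$. Hence, if bridges exist for all $m$,*
$$\theta_s(\nu)=\sum_m\mathbb E\{I(M=m)\,h^m_{0m}(T)\mid A=0,S=s\}.\tag{2}$$

Whether a score is a bridge depends on $U$, which is not observed. A balanced score could fail to be a bridge if $g_h$ happened to average to zero in every site. The next assumption formalizes the idea that sites differ in an uncoordinated way. Sites are drawn at random, as in random-effects meta-analysis, while the kernels $F_c$ stay fixed.

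**Assumption 2 (Generic heterogeneity).** The law of $V$ in site $s$ is proportional to $\rho_s\,d\mu$, where $\rho_1,\rho_2,\ldots$ are independent random functions with values in a fixed interval $[\underline\rho,\bar\rho]\subset(0,\infty)$. For each $s$, every nonzero $g\in L_1(\mu)$ has a neighborhood on which the variables $\int g'\rho_s\,d\mu$ have uniformly bounded Lebesgue densities.

For finite $U$, it suffices that each vector $\rho_s$ has a bounded density. In general, the assumption holds after an arbitrarily small perturbation of any densities $\rho^0_s$ that are uniformly bounded away from zero and infinity. Take
$$\rho_s=\rho_s^0+\eta\sum_j2^{-j}\chi_{sj}I_{E_j},$$
where $\{E_j\}$ is a countable generating algebra and the $\chi_{sj}$ are independent and uniform on $[0,1]$. If $g\ne0$, then $\int_{E_j}g\,d\mu\ne0$ for some $j$, and the $j$th term supplies the density bound near $g$.

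Assumption 2 is a condition of the faithfulness type and cannot be tested. It excludes, for example, a confounder with exactly the same distribution in all sites. Below, "almost surely" refers to the draw of the sites.

A subset of $L_1(\mu)$ has *dimension at most* the integer $\alpha$ if it is a countable union of sets, each of which can be covered by $O(\varepsilon^{-\alpha})$ balls of radius $\varepsilon$. The dimension of a family $\mathcal H$ of scores is that of $\{g_h:h\in\mathcal H\}$.

**Theorem 1 (Balanced scores are bridges).** *Let Assumptions 1 and 2 hold, and let $\mathcal H$ be a nonrandom family of scores anchored at $m$. Suppose that either*

- *(i) $\mathcal H$ has dimension at most $K-1$; or*
- *(ii) $K=\infty$ and the $\rho_s$ are identically distributed.*

*Then, almost surely, the balanced elements of $\mathcal H$ are exactly its bridges.*

The theorem does not assume that a bridge exists. Part (i) applies to the following families.

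1. In discrete time, all anchored scores form a family of dimension at most $(2J-1)d$, whatever $U$ is.
2. If $U$ takes $r$ values, all anchored scores form a family of dimension at most $(2J-1)r$, whatever $\mathcal T$ is.
3. The anchored *threshold scores* $h_c=\mathbf 1_{t_c}$ have dimension at most $2J-1$. No smoothness is needed. By monotonicity in $t$, integration maps $\{F_c\mathbf 1_t\}_t\subset L_1(\mu_U)$ isometrically into $[0,1]$.
4. The anchored scores $h_c=\gamma_c\mathbf 1_\nu$, with $\gamma_c\in\mathbb R$, have dimension at most $2J-1$. They contain a bridge when the hazard is $\lambda_c(t)+U(t)$ for an arbitrary latent process $U(\cdot)$.

We next show that bridges are necessary. Define the distance from a bridge by
$$\delta_m=\inf\{\|g_h\|_{L_1(\mu)}:h\text{ anchored at }m\}.$$
We use the overlap condition
$$F_c(\cdot\mid u')\le\Gamma F_c(\cdot\mid u)\quad\text{for all }c,u,u'\text{ and some }\Gamma<\infty.\tag{3}$$
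In discrete time it holds when all outcome probabilities are bounded away from zero.

**Theorem 2 (Necessity).** *Let Assumptions 1 and 2 and condition (3) hold, with $K\le\infty$, and fix $m$. On an extension of the probability space there is a second model, also satisfying Assumptions 1 and 2, that has the same observed-data law in every site and satisfies*
$$\theta'_s(\nu)\ge\theta_s(\nu)+\frac{\underline\rho}{8J\Gamma\bar\rho}\,\delta_m\qquad\text{for every }s.$$

Together, the two theorems give our main result.

**Corollary 1 (Identification criterion).** *In discrete time, let Assumptions 1 and 2 and condition (3) hold, with $K>(2J-1)d$. Almost surely, exactly one of the following occurs.*

- *(i) For every $m$, equations (1) have a solution anchored at $m$. Then any such solutions give the true $\theta_s(\nu)$ in every site through (2).*
- *(ii) For some $m$ they have none. Then $\theta_s(\nu)$ is identified in no site, however many generic sites are added.*

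Under generic heterogeneity, whether the effects are identified can therefore be read from the observed-data law.

*Remark 2.1 (Approximate balance).* Under Assumptions 1 and 2, every score anchored at $m$ satisfies
$$|P_{s,0m}h_{0m}-\theta_{s,m}|\le J(\bar\rho/\underline\rho)\,\|g_h\|_{L_1(\mu)}.$$
In the setting of Corollary 1 with $K$ finite, there is almost surely a finite $\kappa$ such that $\|g_h\|_{L_1(\mu)}\le\kappa\|B(h)\|$ for all such scores, where $B=(B_s)_s$. Residual imbalance thus bounds the bias, up to an unknown factor that can serve as a sensitivity parameter.

*Remark 2.2 (Untreated populations).* Formula (2) uses only the control arm. Bridges learned from the sites therefore identify the natural direct effect in a population where nobody has been treated. That population must satisfy Assumption 1(i) and (iii) and have a confounder law dominated by $\mu_U$. Its mediator mechanism is unrestricted.

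### 2.2 Number of sites under latent classes

We now fix finitely many sites and use a model to guarantee that bridges exist. Fix a site $p$, and suppose that weights $w\in\mathbb R^K$ satisfy
$$\sum_sw_sP_{s,c}=I(c=0m)\,P_{p,0m}\qquad\text{for all }c\ne1m.\tag{4}$$
These signed weights create a synthetic trial. Everyone in it has mediator value $m$, and its control arm reproduces the controls of site $p$ with $M=m$. If a bridge $h$ for $m$ exists, then
$$0=\sum_sw_sB_s(h)=\sum_sw_sP_{s,1m}\mathbf 1_\nu-P_{p,0m}h_{0m}.$$
Its treated arm therefore reveals the cross-world quantity:
$$\theta_{p,m}(\nu)=\sum_sw_sP_{s,1m}\mathbf 1_\nu.\tag{5}$$

In the *$r$-class model*, $U\in\{1,\ldots,r\}$ and, in each cell, the laws $F_c(\cdot\mid1),\ldots,F_c(\cdot\mid r)$ are linearly independent. Bridges then exist for every $m$ and $\nu$. A related linearity condition appears in the instrumental-variable analysis of Han and Xu (2023).

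Call a member of this model *regular* if (3) holds, every $Q_{s,c}(u)$ is positive, and for some classes $u,u'$ the $J$ signed measures $F_{1m}(\cdot\mid u)-F_{1m}(\cdot\mid u')$ are linearly independent. The last condition requires $r\ge2$.

**Theorem 3 (Latent classes).** *Under Assumption 1, at a regular member of the $r$-class model, the curve $\nu\mapsto\theta_p(\nu)$ is identified if and only if (4) is solvable for every $m$. Sufficiency does not require $r$ to be known, and necessity holds even when it is known.*

**Corollary 2.** *In the setting of Theorem 3:*

- *(i) Under Assumption 2, almost surely, the curve is identified if and only if $K\ge(2J-1)r$.*
- *(ii) If $U$ has the same law in all sites and $M(0)$ depends on $U$ in site $p$, the curve is not identified for any $K$.*
- *(iii) If $\Pr\{M(a)=m\mid U,S\}$ does not depend on $S$, the curve is not identified for any $K$.*

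In (ii) the site is a valid instrument for the mediator, and in (iii) it is a valid proxy for the confounder. Neither is enough. Identification in this model requires both the case mix and the mediator mechanism to vary.

### 2.3 Number of sites under frailty

The requirement in Corollary 2 grows with $r$. Survival structure removes this growth. In continuous time, consider the *frailty model*
$$\Pr\{T(c)>t\mid U=u\}=\Psi\{u,\Lambda_c(t)\},\qquad0\le t\le\tau.\tag{6}$$
Here each $\Psi(u,\cdot)$ is an unknown survival function. Each $\Lambda_c$ is an unknown $C^1$ function with positive derivative and $\Lambda_c(0)=0$.

This is the rank similarity condition of Chernozhukov and Hansen (2005), with a rank distribution that may differ arbitrarily between sites. It includes proportional hazards $U\lambda_c(t)$ with unspecified frailty laws, and accelerated failure time models. As part of the model, we require that $\Lambda_{1m}(\nu)<\Lambda_c(\tau)$ for all $m,c$, so that follow-up is long enough. We also require each $P_{s,c}$ to have a Lipschitz density $f_{s,c}$ on $[0,\tau]$.

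For $0\le z\le\nu$, let $t^m_c(z)=\Lambda_c^{-1}\{\Lambda_{1m}(z)\}$. The threshold score with thresholds $t^m_c(\nu)$ is a bridge for $m$. Let $D(t)$ be the $K\times(2J-1)$ matrix with entries $\epsilon_cf_{s,c}(t_c)$ for $c\ne1m$, and let $D^+$ denote its Moore–Penrose inverse.

**Theorem 4 (Frailty).** *Let Assumption 1 and the frailty model hold.*

- *(i) Suppose that, for each $m$, $D\{t^m(z)\}$ has rank $2J-1$ for all $z\in[0,\nu]$. Then the thresholds $(t^m_c)_{c\ne1m}$ are identified as the solution of*
$$\frac{dt}{dz}=-D(t)^+\big(f_{s,1m}(z)\big)_{s},\qquad t(0)=0,\tag{7}$$
 *and $\theta_s(\nu)=\sum_m\Pr\{M=m,\,T>t^m_{0m}(\nu)\mid A=0,S=s\}$.*
- *(ii) Let $K\le2J-2$. Suppose that, for some $m$, the columns of $D\{t^m(\nu)\}$ other than $0m$ have rank $K$, that $f_{p,0m}\{t^m_{0m}(\nu)\}>0$, and that $\Lambda_{1j}(\nu)\ne\Lambda_{1m}(\nu)$ for $j\ne m$. Then $\theta_p(\nu)$ is not identified in the frailty model.*

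To interpret the rank condition, note that $f_{s,aj}\{t^m_{aj}(z)\}\,dt^m_{aj}/dz$ is the joint density of $(T(1,m),M(a))$ at $(z,j)$ in site $s$. With a binary mediator, three sites and positive densities, the condition says that the points
$$\big(\Pr\{M(0)=1\mid T(1,m)=z,S=s\},\ \Pr\{M(1)=1\mid T(1,m)=z,S=s\}\big),\quad s=1,2,3,\tag{8}$$
are not collinear.

With four generic sites the frailty model need not be assumed at all. By Theorem 1, any balanced anchored threshold score is then almost surely a bridge.

## 3 Federated estimation strategy

We now restore the covariates and treat the sites as fixed. We observe $n$ independent copies of $O=(S,L,A,R,M,\tilde T,\Delta)$, where $\tilde T=\min(T,C)$, $\Delta=I(T\le C)$, and $M$ is seen only if $R=0$. The $n_0$ individuals in a target population $S=0$ contribute only $L$. The estimand is
$$\psi_p=\mathbb E\{\theta_p(\nu\mid L)\mid S=0\},$$
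the site-$p$ parameter standardized to the target covariates. It equals $\Pr\{T(1,M(0))>\nu\mid S=0\}$ if the target satisfies Assumption 1(iii) and shares with site $p$ the law of $(U,M(0))$ given $L$. The other sites need not share that law.

For each $m$ and each covariate value, define a score $h^m$, a matrix $D$ and a vector $y$ as follows.

**Discrete time.** Assume that a bridge exists and that (4) is solvable. Both hold in case (i) of Corollary 1 and in the identified case of Theorem 3. For $c\ne1m$ and $t\in\mathcal T$, put
$$D_{s,(c,t)}=\epsilon_cP_{s,c}(\{t\}),\qquad y_{(c,t)}=I(c=0m)P_{p,0m}(\{t\}),\qquad b_s=P_{s,1m}\mathbf 1_\nu.$$
Let $h^m$ be the anchored score whose other coordinates are $-D^+b$.

**Frailty.** Assume the conditions of Theorem 4(i). Let $h^m$ be the threshold score given by (7), let $D=D\{t^m(\nu)\}$, and put $y_c=I(c=0m)f_{p,0m}\{t^m_{0m}(\nu)\}$.

In both cases, set
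$$w^m=-(D^+)^\top y,\qquad k_{s,c}=\sum_m\{I(s=p,c=0m)+\epsilon_cw^m_s\}\,h^m_c.$$
Pairing a solution with weights in this way is familiar from nonparametric instrumental regression (Severini and Tripathi, 2012).

There are four nuisance functions:

- the mediator probabilities $q$, given $(S,A,L)$;
- the event hazard $\lambda$, given $(S,A,M,L)$, with survival function $H$;
- the censoring function $G(t)=\Pr(C\ge t\mid S,A,M,L)$;
- the weight $\omega(s,a,l)=\Pr(S=0\mid l)/\Pr(S=s,A=a,R=0\mid l)$.

With $N(x)=I(\tilde T\le x,\Delta=1)$, define the usual censoring-adjusted outcome
$$Z(\mathbf 1_t)=H(t)-\int_{(0,t]}\frac{H(t)}{H(x)G(x)}\{dN(x)-I(\tilde T\ge x)\lambda(x)\,dx\},$$
and extend $Z$ linearly. In discrete time, $dx$ is counting measure and $H(t)/H(x)$ is the product of $1-\lambda$ over $(x,t]$. Evaluating all functions at $L$, put
$$\xi(O)=I(S=0)\sum_{s,c}P_{s,c}k_{s,c}+I(S>0,R=0)\,\omega\Big\{Z(k_{S,AM})-\sum_jP_{S,Aj}k_{S,Aj}\Big\}.$$

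**Algorithm 1 (Federated one-step estimator).** Split the sample into a fixed number of folds.

1. Leaving out each fold in turn, fit $q$, $\lambda$ and $G$ locally. Fit $\omega$ by federated classification, as in Beclin and Vo (2026). Broadcast the fitted models.
2. At each held-out $L_i$, compute $\hat P_{s,c}$ from $(\hat q,\hat\lambda)$, and then $\hat h^m$, $\hat w^m$ and $\hat\xi(O_i)$. In discrete time, first set the singular values of $\hat D$ below $n^{-1/4}$ to zero. Under frailty, solve (7) with the estimated densities and clip the thresholds to $[0,\tau]$.
3. Each site reports its size and its sums of $\hat\xi$ and $\hat\xi^2$. Return $\hat\psi_p=n_0^{-1}\sum_i\hat\xi(O_i)$.

No individual record is transmitted, and the law of $U$ is never estimated.

**Theorem 5 (Asymptotic normality).** *In either case above, let Assumption 1 hold given $L$ and let $\pi_0=\Pr(S=0)>0$. Suppose that, uniformly in the covariates:*

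- *(i) $\omega$, $\lambda$ and $1/G$ are bounded, and the nonzero singular values of $D$ are bounded away from zero;*
- *(ii) under frailty, this singular-value bound holds along each path $t^m(\cdot)$, and the $f_{s,c}$ have a common Lipschitz constant;*
- *(iii) $\hat q$, $\hat\lambda$, $\hat G$ and $\hat\omega$ have supremum-norm errors $o_{\mathbb P}(n^{-1/4})$.*

*Under frailty, suppose also that $\hat\lambda$ is Lipschitz in time. Then*
$$\hat\psi_p-\psi_p=\frac1n\sum_{i=1}^n\varphi(O_i)+o_{\mathbb P}(n^{-1/2}),\qquad\varphi=\frac{\xi-I(S=0)\psi_p}{\pi_0}.$$
*Hence $\sqrt n(\hat\psi_p-\psi_p)\to N(0,\mathbb E\varphi^2)$ in distribution, and the plug-in variance estimator is consistent.*

Taking $k_{s,c}=I(s=p,\epsilon_c=1)\mathbf 1_\nu$ in $\xi$ estimates the standardized survival under treatment. Subtracting the two estimators and their influence functions gives inference for the natural indirect effect.

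## 4 Illustration

The following population-level calculation mimics confounding by indication. In each of three sites, $U$ equals 1 or 4 with equal probability, and the hazard is $U\lambda_c$ with constant $\lambda_c>0$. Let $e^{-\lambda_{10}\nu}=0.7$ and $e^{-\lambda_{11}\nu}=0.8$, so the mediator is protective. Follow-up is long enough for the frailty model.

Frail patients receive the mediator more often. Its probabilities in the two classes are either *low*, $(0.05,0.30)$, or *high*, $(0.70,0.95)$. Site 1 is low in both arms and site 2 is high in both. Site 3 is low under control and high under treatment.

The natural indirect effect in site 3 is
$$0.65\times\tfrac12\{(0.8-0.7)+(0.8^4-0.7^4)\}\approx0.088.$$
The site-pair functional of Beclin and Vo, with site 3 as mediator source, is $0.65$ times the observed survival contrast between $M=1$ and $M=0$ among treated patients of the outcome source.

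| Outcome source | Survival, $M=1$ | Survival, $M=0$ | Site-pair functional |
|---|---|---|---|
| Site 1 | 0.465 | 0.505 | $-0.026$ |
| Site 2 or 3 | 0.575 | 0.634 | $-0.038$ |

Every outcome source gives the wrong sign. By contrast, the points (8) lie in $[0,0.3]^2$, $[0.7,1]^2$ and $[0,0.3]\times[0.7,1]$. None of these squares meets the convex hull of the other two, so the points are never collinear. Theorem 4 therefore recovers the true effect from the observed curves.

## 5 Conclusion

Heterogeneity between sites carries information about unmeasured mediator–outcome confounding. In discrete time and under generic heterogeneity, solvability of the balance equations is necessary and sufficient for identifying natural effects. Under latent classes or frailty, bridges exist by construction, and the required numbers of sites are $(2J-1)r$ and $2J-1$, respectively.

Each route still rests on an assumption about $U$, either generic heterogeneity or a model that supplies bridges. When sites are nearly alike, the weights are large and the estimates are imprecise. We have not shown that the estimator is efficient, and we have not studied its finite-sample behavior. Continuous or repeatedly measured mediators, and censoring that depends on $U$, remain open.

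## Appendix A. Identification

**Proof of Lemma 1.** By Assumption 1(i) and (ii),
$$P_{s,am}f=\mathbb E[I\{M(a)=m\}f\{T(a,m)\}\mid S=s].$$
Conditioning on $V$ and using (iii) gives $Q_{s,am}F_{am}f$. The same conditioning gives
$$\Pr\{M(0)=m,\,T(1,m)>\nu\mid S=s\}=Q_{s,0m}F_{1m}\mathbf 1_\nu.$$
Summing the first identity over cells with signs $\epsilon_c$, and the second over $m$, yields the formulas for $B_s$ and $\theta_s$. A bridge has $g_h=0$ and $F_{0m}h_{0m}=F_{1m}\mathbf 1_\nu$, which gives the remaining claims. ∎

We will also use a converse. Any probability kernels $F_c$ and nonnegative measures $Q_{s,c}$ arise from a model satisfying Assumption 1, provided that $\sum_mQ_{s,0m}=\sum_mQ_{s,1m}$ is a probability measure for each $s$. Draw $U$ from that measure, and draw $M(0)$, $M(1)$ and the $T(c)$ independently given $(U,S)$. Then apply the original treatment, censoring and missingness mechanisms.

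The covering argument in the next lemma is that of embedding theory (Sauer et al., 1991; Barański et al., 2020).

**Lemma 2.** *Let Assumption 2 hold and let $\mathcal G\subset L_1(\mu)$ be nonrandom. Suppose that $\mathcal G$ has dimension at most $\alpha<K$, or that $K=\infty$ and the $\rho_s$ are identically distributed. Then, almost surely, no nonzero $g\in\mathcal G$ satisfies $\int g\rho_s\,d\mu=0$ for all $s$.*

*Proof.* Consider the first case. Since $L_1(\mu)$ is separable, its nonzero elements are covered by countably many open sets $\mathcal N$ with the following property: for $g\in\mathcal N$ and $s\le\alpha+1$, the density of $\int g\rho_s\,d\mu$ is bounded by a constant $C_{\mathcal N}$. It therefore suffices to treat a set $\mathcal G_1\subset\mathcal N$ that can be covered by $O(\varepsilon^{-\alpha})$ balls of radius $\varepsilon$.

Choose a point of $\mathcal G_1$ in each ball that meets it. If all the integrals of some $g\in\mathcal G_1$ vanish, then some chosen point $g'$ satisfies $|\int g'\rho_s\,d\mu|\le2\bar\rho\varepsilon$ for all $s\le\alpha+1$. By independence and a union bound, this event has probability at most
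$$O(\varepsilon^{-\alpha})\,(4C_{\mathcal N}\bar\rho\varepsilon)^{\alpha+1},$$
which tends to zero with $\varepsilon$.

In the second case, for each $g\ne0$ choose $\eta_g>0$ such that $|\int g\rho_1\,d\mu|>\bar\rho\eta_g$ with positive probability. Almost surely this inequality holds for some $\rho_s$. Then $\int g'\rho_s\,d\mu\ne0$ for all $g'$ within distance $\eta_g$ of $g$. Countably many such open balls cover $L_1(\mu)\setminus\{0\}$. ∎

**Proof of Theorem 1.** By Lemma 1, $B_s(h)=\int g_h\rho_s\,d\mu/\int\rho_s\,d\mu$. Apply Lemma 2 to $\{g_h:h\in\mathcal H\}$. ∎

**Proof of Remark 2.1.** The density of $Q_{s,0m}$ with respect to $\mu_U$ is at most $\bar\rho/(J\underline\rho)$. Restricting $g_h$ to $m_0=m_1=m$ gives
$$\int|F_{0m}h_{0m}-F_{1m}\mathbf 1_\nu|\,d\mu_U\le J^2\|g_h\|_{L_1(\mu)},$$
which proves the first bound.

For the second, consider the finite-dimensional space of all $g_h$ with $h_{1m}$ a multiple of $\mathbf 1_\nu$. Each element is a multiple of some $g_h$ with $h_{1m}=\mathbf 1_\nu$ or $h_{1m}=0$. Both of these families have dimension at most $(2J-1)d$. By Lemma 2, the linear map $g_h\mapsto B(h)$ is almost surely injective on this space, so its inverse is bounded. ∎

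## Appendix B. Necessity of bridges

**Proof of Theorem 2.** Write $\delta=\delta_m$. We may assume $\delta>0$. Taking $h_c=0$ for $c\ne1m$ shows that $\delta\le1$. For a bounded function $\rho$ and a cell $c=(a,j)$, define
$$\mathcal P_c(\rho)=\int\rho\,I(m_a=j)F_c(\cdot\mid u)\,d\mu,\qquad\Theta(\rho)=\int\rho\,F_{1m_0}\mathbf 1_\nu(u)\,d\mu.$$
Dividing $\mathcal P_c(\rho_s)$ and $\Theta(\rho_s)$ by $\int\rho_s\,d\mu$ gives $P_{s,c}$ and $\theta_s$.

*Step 1: a latent change that is visible in one cell only.* The anchored $g_h$ form a translate of the subspace $\{g_h:h_{1m}=0\}$, at distance $\delta$ from the origin. By the Hahn–Banach theorem, there is a function $z$ with $|z|\le1$ that annihilates this subspace and satisfies $\int zg_h\,d\mu=\delta$ for anchored $h$.

Since $\int zg_h\,d\mu=\sum_c\epsilon_c\mathcal P_c(z)h_c$, we have $\mathcal P_c(z)=0$ for $c\ne1m$. The signed measure $\sigma=\mathcal P_{1m}(z)$ satisfies $\sigma\mathbf 1_\nu=\delta$. Summing total masses over the control cells gives $\int z\,d\mu=0$. Summing over the treated cells then gives $\sigma(\mathcal T)=0$. By (3), $|\sigma|\le\Gamma F_{1m}(\cdot\mid u)$ for every $u$.

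*Step 2: the second model.* Let $U'=(U,\iota)$ with $\iota\in\{0,1\}$, and give $\iota$ the uniform reference measure. Define the probability kernels
$$F'_c(\cdot\mid u,\iota)=F_c(\cdot\mid u)+\iota\,I(c=1m)\,\sigma/\Gamma.$$
Let $E=\{m_0=m\ne m_1\}$, so that $\mu(E)\ge1/(2J)$. Let $(\tilde\rho_s)$ be an independent copy of $(\rho_s)$, and put
$$\eta=\frac{\delta\underline\rho}{8J\Gamma\bar\rho},\qquad\beta_s=\frac{\underline\rho}2I_E+\eta\tilde\rho_s,\qquad b_s=\frac1\Gamma\int\beta_sI(m_1=m)\,d\mu\in[0,\eta\bar\rho].$$
Set $\rho'_s=\beta_s$ on $\{\iota=1\}$, and $\rho'_s=\rho_s-\beta_s-b_sz$ on $\{\iota=0\}$. Both functions are bounded. They are at least $\eta\underline\rho$ and $\underline\rho/4$, respectively. Their sum is $\rho_s-b_sz$, which has the same integral as $\rho_s$.

*Step 3: same data, different effect.* Sum over $\iota$ and normalize by $\int\rho_s\,d\mu$ as before. The unnormalized observed measure in cell $c$ is
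$$\mathcal P_c(\rho_s-b_sz)+I(c=1m)\,b_s\sigma=\mathcal P_c(\rho_s).$$
Since $|\Theta(z)|\le1$, the unnormalized parameter increases by
$$\frac\delta\Gamma\int\beta_sI(m_0=m)\,d\mu-b_s\Theta(z)\ \ge\ \frac{\delta\underline\rho}{4J\Gamma}-\eta\bar\rho\ =\ \frac{\delta\underline\rho}{8J\Gamma}.$$
Dividing by $\int\rho_s\,d\mu\le\bar\rho$ gives the stated gap.

*Step 4: the second model is generic.* The $\rho'_s$ are independent. Let $g$ have components $g_0,g_1$ on $\iota=0,1$. Twice its integral against $\rho'_s$ equals a nonrandom constant plus
$$\int g_0\rho_s\,d\mu+\eta\int\tilde g\tilde\rho_s\,d\mu,\qquad\tilde g=g_1-g_0-\frac{I(m_1=m)}\Gamma\int g_0z\,d\mu.$$
The map $g\mapsto(g_0,\tilde g)$ is linear, continuous and injective. Near any nonzero $g$, one of the two independent terms therefore has a uniformly bounded density, and so does their sum. ∎

**Proof of Corollary 1.** By Theorem 1, almost surely, every balanced anchored score is a bridge. Lemma 1 then gives (i). If no score anchored at $m$ is balanced, there is no bridge for $m$. The anchored $g_h$ then form a finite-dimensional, hence closed, affine space that does not contain zero. So $\delta_m>0$, and Theorem 2 gives (ii). ∎

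## Appendix C. Latent classes

Here we regard $Q_{s,c}$ as a vector in $\mathbb R^r$. Let $\mathbf F_c$ be the injective map $x\mapsto\sum_ux_uF_c(\cdot\mid u)$, so that $P_{s,c}=\mathbf F_cQ_{s,c}$. Then (4) is equivalent to
$$\sum_sw_sQ_{s,c}=I(c=0m)\,Q_{p,0m}\qquad\text{for all }c\ne1m.\tag{9}$$

**Proof of Theorem 3.** Sufficiency follows from (5), which holds in every model that has bridges.

For necessity, suppose that (9) has no solution for some $m$. By linear duality there are vectors $\beta_c\in\mathbb R^r$ such that
$$\beta_{1m}=0,\qquad\sum_c\epsilon_c\beta_c^\top Q_{s,c}=0\ \text{ for all }s,\qquad\beta_{0m}^\top Q_{p,0m}\ne0.$$
Let $v$ be the difference of the unit vectors of the classes $u,u'$ in the definition of regularity. For small $\eta$, put
$$W_c=I+\eta v\beta_c^\top,\qquad Q'_{s,c}=W_cQ_{s,c},\qquad\mathbf F'_c=\mathbf F_cW_c^{-1}.$$

These quantities define a member of the $r$-class model:

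- The entries of $v$ sum to zero, so $W_c$ and its inverse preserve total mass.
- For small $\eta$, the $Q'_{s,c}$ are positive and, by (3), the new outcome laws are nonnegative.
- Each $\mathbf F'_c$ is injective.
- $\sum_c\epsilon_cQ'_{s,c}=\eta v\sum_c\epsilon_c\beta_c^\top Q_{s,c}=0$, so the two arms have the same law of $U$.

The observed law is unchanged, because $\mathbf F'_cQ'_{s,c}=P_{s,c}$.

In the new model, the law of $T(1,M(0))$ in site $p$ is $\sum_j\mathbf F_{1j}W_{1j}^{-1}W_{0j}Q_{p,0j}$. Its derivative at $\eta=0$ is
$$\sum_j\{(\beta_{0j}-\beta_{1j})^\top Q_{p,0j}\}\,\mathbf F_{1j}v.$$
The coefficient for $j=m$ is nonzero, and the measures $\mathbf F_{1j}v$ are linearly independent. The derivative is therefore nonzero, so the survival curve changes. ∎

**Proof of Corollary 2.** (i) The vector $Q_s=(Q_{s,c})_c$ lies in the space $\mathcal V=\{x:\sum_c\epsilon_cx_c=0\}$, which has dimension $(2J-1)r$. Let $x^m\in\mathcal V$ equal $Q_{p,0m}$ in cells $0m$ and $1m$, and zero elsewhere. An element of $\mathcal V$ is determined by its cells other than $1m$. Hence (9) is solvable if and only if $x^m\in\operatorname{span}\{Q_s\}$.

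Up to a positive factor, $Q_s$ is the image of $\rho_s$ under a linear map onto $\mathcal V$. The map is onto because any two vectors with equal sums are the margins of a signed $J\times J$ array. By Assumption 2, $Q_s$ almost surely avoids any fixed proper subspace of $\mathcal V$.

If $K\ge\dim\mathcal V$, independence shows that the $Q_s$ almost surely span $\mathcal V$. Suppose instead that $K<\dim\mathcal V$. The vectors $x^m$ and $Q_p$ are linearly independent, because $Q_p$ is positive in every cell. Adding the other $K-1$ sites one at a time, $x^m,Q_1,\ldots,Q_K$ are almost surely linearly independent. So (9) has no solution.

(ii) Let $\pi$ be the common law of $U$. Summing (9) over the control cells gives $Q_{p,0m}=(\sum_sw_s)\pi$. If this held for every $m$, then $M(0)$ would be independent of $U$ in site $p$.

(iii) Here $Q_{s,c}(u)=q_c(u)\pi_s(u)$ with $q_c(u)>0$, where $\pi_s$ is the law of $U$ in site $s$. Equation (9) in a cell $0j$ with $j\ne m$ gives $\sum_sw_s\pi_s=0$. In cell $0m$ it then gives $Q_{p,0m}=0$, which contradicts regularity. ∎

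## Appendix D. Frailty

For a vector of thresholds, write $B(t)=(\sum_c\epsilon_cP_{s,c}\mathbf 1_{t_c})_s$. This map is $C^1$, with $\partial B_s/\partial t_c=-\epsilon_cf_{s,c}(t_c)$.

**Proof of Theorem 4(i).** By (6), $F_c\mathbf 1_{t^m_c(z)}$ does not depend on $c$. Hence $B\{t^m(z)\}=0$ for $0\le z\le\nu$. Differentiating gives
$$D(t)\,\frac{dt}{dz}+\big(f_{s,1m}(z)\big)_s=0,$$
which implies (7) wherever $D$ has full column rank.

The path of any other frailty model with the same observed law also starts at zero and satisfies this identity. Near the true path, $D$ has full column rank and the right side of (7) is Lipschitz in $t$. The set of $z$ up to which the two paths agree is therefore closed by continuity and open by local uniqueness for ordinary differential equations. So the paths coincide, and (2) gives the formula for $\theta_s$. ∎

**Proof of Theorem 4(ii).** Extend each $\Lambda_c$ to an increasing $C^1$ diffeomorphism of $[0,\infty)$, and put $\gamma_c=\Lambda_c^{-1}$. Let $z_0=\Lambda_{1m}(\nu)$. Choose $K$ cells, other than $0m$ and $1m$, whose columns of $D\{t^m(\nu)\}$ are linearly independent. By the implicit function theorem, near $\gamma(z_0)$ the equation $B(t)=0$ determines these $K$ coordinates as a $C^1$ function of the others.

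Take a small interval $\mathcal I$ around $z_0$, with closure in $(0,\min_c\Lambda_c(\tau))$, that contains no $\Lambda_{1j}(\nu)$ with $j\ne m$. Let $\chi$ be a smooth function with compact support in the interior of $\mathcal I$ and $\chi(z_0)=1$. Define a new path $\gamma'$ as follows:

- put $\gamma'_{0m}=\gamma_{0m}+\eta\chi$;
- on $\mathcal I$, solve $B(\gamma')=0$ for the $K$ chosen coordinates;
- leave everything else, including $\gamma_{1m}$, unchanged.

Then $\gamma'=\gamma$ off the support of $\chi$, and $\gamma'\to\gamma$ in $C^1$ as $\eta\to0$. For small $\eta>0$, each $\gamma'_c$ is therefore an increasing diffeomorphism.

Let $X_{s,c}(z)=\int\Psi(u,z)\,Q_{s,c}(du)$. Define measures on $(0,\infty]$ by
$$Q'_{s,c}\big((z,\infty]\big)=X_{s,c}\big[\Lambda_c\{\gamma'_c(z)\}\big].$$
They satisfy $\sum_c\epsilon_cQ'_{s,c}=0$. Indeed, the signed sum of their tails is $B_s\{\gamma'(z)\}=0$ on $\mathcal I$, and it is $\sum_c\epsilon_cX_{s,c}(z)=0$ elsewhere.

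With $\Psi'(u,z)=I(u>z)$ and $\Lambda'_c=(\gamma'_c)^{-1}$, we obtain a frailty model with the same $P_{s,c}$. In it, $\Lambda'_{1j}(\nu)=\Lambda_{1j}(\nu)$ for all $j$. The terms $\theta_{p,j}$ with $j\ne m$ are unchanged, because $\Lambda_{1j}(\nu)\notin\mathcal I$. The remaining term is
$$\theta'_{p,m}=P_{p,0m}\mathbf 1_{t^m_{0m}(\nu)+\eta}<\theta_{p,m},$$
since the density is positive at $t^m_{0m}(\nu)$. ∎

## Appendix E. Remainder term

We first justify the claim that (4) is solvable in case (i) of Corollary 1. There, all solutions of $Dh+b=0$ give the same value of $y^\top h$. So $y$ is orthogonal to $\ker D$, and $D^\top w=-y$ is solvable. This equation is (4).

**Proof of Theorem 5.** Fix a fold and condition on its training sample. Let $e_n=o_{\mathbb P}(n^{-1/4})$ be the largest error in condition (iii). The estimated masses or densities of the $P_{s,c}$ have error $O(e_n)$. All bounds below are uniform in the covariates and hold with probability tending to one.

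*Step 1: scores and weights.* We use Wedin's (1973) inequality: matrices of equal rank satisfy
$$\|\hat D^+-D^+\|\le2\|\hat D^+\|\,\|D^+\|\,\|\hat D-D\|$$
in spectral norm.

In discrete time, each singular value moves by $O(e_n)$. The thresholded $\hat D$ therefore has the same rank as $D$ and lies within $O(e_n)$ of it. Hence $\hat h^m-h^m$ and $\hat w^m-w^m$ are $O(e_n)$.

Under frailty, extend all densities by constants outside $[0,\tau]$. On a tube of fixed radius around the true path, the right side of (7) is uniformly Lipschitz, and its estimate differs from it by $O(e_n)$. By Gronwall's inequality, the estimated path stays in the tube and has error $O(e_n)$. Clipping does not increase this error. Hence $\hat w^m-w^m=O(e_n)$ as well.

In both cases $B(h^m)=0$, so $B(\hat h^m)=O(e_n)$.

*Step 2: orthogonality.* In both cases $D^\top w^m=-y$. For scores anchored at $m$, put
$$\Phi_m(h)=P_{p,0m}h_{0m}+w^{m\top}B(h).$$
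In discrete time, $\Phi_m(h)=w^{m\top}b$ for every such $h$, and this equals $\theta_{p,m}$ by (5). Under frailty, $\Phi_m(h^m)=\theta_{p,m}$. The gradient of $\Phi_m$ in the free thresholds is Lipschitz, and at $h^m$ it equals $-(y+D^\top w^m)=0$. In either case,
$$\sum_{s,c}P_{s,c}\hat k_{s,c}=\sum_m\big\{\Phi_m(\hat h^m)+(\hat w^m-w^m)^\top B(\hat h^m)\big\}=\theta_p(\nu\mid L)+O(e_n^2).\tag{10}$$

*Step 3: censoring and standardization.* Telescoping in discrete time, or differentiating $H/\hat H$ in continuous time, gives
$$\hat H(t)-H(t)=\int_{(0,t]}\frac{\hat H(t)}{\hat H(x)}H(x-)\{\lambda(x)-\hat\lambda(x)\}\,dx.$$
By Assumption 1(iv), the conditional probability of being at risk at time $x$ is $H(x-)G(x)$. Therefore
$$\mathbb E\{\hat Z(\mathbf 1_t)\mid S,A,M,L,R=0\}-H(t)=\int_{(0,t]}\frac{\hat H(t)}{\hat H(x)}H(x-)\Big\{1-\frac{G(x)}{\hat G(x)}\Big\}\{\lambda(x)-\hat\lambda(x)\}\,dx,$$
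which is $O(e_n^2)$. Each $\hat k_{s,c}$ is a combination of a bounded number of functions $\mathbf 1_t$ with bounded coefficients. Averaging over $M$, and then over $(S,A,R)$, gives
$$\begin{aligned}\mathbb E(\hat\xi\mid L)={}&\Pr(S=0\mid L)\sum_{s,c}P_{s,c}\hat k_{s,c}\\&+\sum_{s,a,j}\Pr(S=s,A=a,R=0\mid L)\,(\hat\omega-\omega)(P_{s,aj}-\hat P_{s,aj})\hat k_{s,aj}+O(e_n^2).\end{aligned}$$
The second sum is $O(e_n^2)$. With (10), we obtain $\mathbb E\hat\xi=\pi_0\psi_p+O(e_n^2)$. The same calculation at the true nuisance functions gives $\mathbb E\xi=\pi_0\psi_p$.

*Step 4: the empirical term.* Both $\hat\xi$ and $\xi$ are bounded. They differ by $O(e_n)$, except under frailty when an observed event falls between a true threshold and its estimate. That has probability $O(e_n)$. Hence $\mathbb E(\hat\xi-\xi)^2\to0$ in probability.

As in Chernozhukov et al. (2018), Chebyshev's inequality within each fold, combined with Step 3, gives
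$$\frac1n\sum_i(\hat\xi-\xi)(O_i)=o_{\mathbb P}(n^{-1/2}).$$
Finally,
$$\hat\psi_p-\psi_p=\frac1{n_0}\sum_i\{\hat\xi(O_i)-I(S_i=0)\psi_p\},$$
and $n_0/n\to\pi_0$. This gives the expansion, and the central limit theorem gives normality. Boundedness and the $L_2$ convergence of $\hat\xi$ give consistency of the variance estimator. ∎
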